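# The Competitive Ratio of Semantic Caching: From Fixed Distributions to Arbitrary Query Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache answers a query with the stored response to a similar query, trading a mismatch cost against the cost of calling a large language model (LLM). Existing learning guarantees assume a fixed query distribution and compare with a fixed cache. We determine the competitive ratio of semantic caching for arbitrary query streams in arbitrary metric spaces, against a clairvoyant cache that changes over time. Let the online and offline caches have sizes $k\ge h$, and let the stream have length $T\ge k^3$. With arbitrary serving costs, the optimal deterministic ratio is
$$\Theta\Big(\frac{k}{k-h+1}+\frac{\log T}{\log\log T}\Big).$$
With equal serving costs, the optimal randomized ratio is
$$\Theta\Big(\log\frac{k}{k-h+1}+\frac{\log T}{\log\log T}\Big).$$
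Semantic matching therefore only *adds* the ratio of online facility location to that of exact-match caching. Neither the embedding dimension nor the number of possible queries appears. By contrast, deterministic policies that only ever store the response to the current query lose nearly the product of the two terms.

## I. Introduction

LLM inference is expensive, and many prompts are close paraphrases of earlier ones. A semantic cache exploits this by returning a stored response whose prompt is nearby in an embedding space. Liu et al. [1] give a clean model of the resulting trade-off. Reusing a response costs the distance between the prompts, while generating one, whether for a user or for the cache, costs a query-dependent amount.

For independent arrivals from $m$ possible queries, they prove regret $\tilde O(\sqrt{mT})$ against an instance-dependent multiple of the loss of the best fixed cache. Later work treats continuous query spaces and conversations [2], [3].

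Two limitations remain. First, eviction matters most when popularity changes, and a fixed benchmark does not measure this. Second, the bounds grow with $m$, or with covering numbers exponential in the dimension. Competitive analysis avoids both limitations for exact-match caches [4]–[7]. For similarity caches with general metric costs, Neglia et al. [8] identified competitive analysis as an open direction. We therefore ask: *how close can an online semantic cache come to the best clairvoyant cache, with no assumption on the query stream?*

### A. Our Contributions

**(1) Worst-Case Model.** We keep the serving, mismatch and switching costs of [1] and drop the distributional assumption. The mismatch cost may be any fixed power $z\ge1$ of a metric, which covers Euclidean distance and cosine dissimilarity.

**(2) Algorithm Design.** `Guide-SC` solves the problem with an enlarged cache. `Compress-SC` shrinks any such solution to size $k$, increasing its cost only by a constant factor and an additive paging term. `Random-SC` combines randomized marking with a directory of past prompts.

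**(3) Theoretical Guarantees.** We prove both upper bounds in the abstract for every $T$ (Theorems 3 and 4). With any constant fraction of extra space, the deterministic ratio is $O(\log T/\log\log T)$ for all serving costs. Unknown serving costs add only a term independent of $T$ (Corollary 1).

**(4) Lower Bounds.** Both ratios are optimal already on the real line (Theorem 5). The additive deterministic bound is impossible for policies that load only the current query (Theorem 6).

### B. Related Work

**Semantic and Similarity Caching.** Neglia et al. [8] view similarity caching as the $k$-server problem with excursions [9], with uniform movement costs. They record $(2k+1)$-competitive algorithms for two cases: catalogs of $k+1$ objects, and equal mismatch costs between all pairs. Chierichetti et al. [10] study a threshold model with free approximate hits. Sun et al. [11] obtain a constant ratio by assuming that, in each epoch in which the offline cache is unchanged, its miss cost is at least half the online one. We know of no earlier tight bound for general metric mismatch costs. The regret bounds of [1]–[3] are additive guarantees against a weaker benchmark and are complementary to ours.

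**Paging, Facility Location and Clustering.** Our problem contains paging with bypassing, and with an unlimited cache it is essentially online facility location [12], [13]. For paging with laminar set requests, Chrobak et al. [14] obtain the product of the height of the family and the paging ratio. Buchbinder et al. [15] obtain competitive recourse for $k$-median using $O(k)$ centers. Coester et al. [16] charge a center the distance it moves. That permits cheap small corrections, whereas here every correction costs a full LLM call.

We borrow rent-based eviction from [7], random marking from [5], and distance-proportional sampling from [12]. Separating scales by a growing factor, and the logarithmic lower-bound construction, follow [13]. Our spread families adapt the separated balls of [15]. Serving from the best state visited in a round also appears in [16].

## II. System Model

### A. LLM Serving System

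**Queries and Costs.** Queries form a finite metric space $(\mathcal Q,d)$, and calling the LLM on $q$ costs $c(q)\in(0,1]$. Fix $z\ge1$. Serving $q$ with cache $\mathcal M\subseteq\mathcal Q$ costs
$$\ell(q,\mathcal M)=\min\{c(q),\,d(q,\mathcal M)^z\},\qquad d(q,\emptyset)=\infty .$$
Hidden constants depend only on $z$.

**Balls and Classes.** A ball is a pair $(x,r)$ with point set $B(x,r)=\{u:d(x,u)\le r\}$. We write $(x',r')\preceq(x,r)$ if $d(x,x')+r'\le r$. This relation is transitive and implies containment. The *class* $w(u)$ of a point is $c(u)$ rounded down to an integer power of two. We let $w(x,r)$ be the smallest class in $B(x,r)$.

### B. Semantic Caching for Arbitrary Query Streams

The cache starts empty. In round $t\le T$, the policy sees $q_t$, chooses $\mathcal M_t$ with $|\mathcal M_t|\le k$, and pays
$$\ell(q_t,\mathcal M_t)+\sum_{u\in\mathcal M_t\setminus\mathcal M_{t-1}}c(u).$$
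A policy may pass through several caches in a round, pay for all loads, and serve from any one of them. Calling that one $\mathcal M_t$ can only lower the cost.

Let $\mathrm{OPT}_h$ be the minimum offline cost with cache size $h\le k$, attained by caches $O_t$ that are updated at the start of each round. A policy has *ratio* $\beta$ if its expected cost is at most $\beta\,\mathrm{OPT}_h$ on every fixed stream. A *residence* of a point is a maximal run of rounds during which it is cached.

Let $\Delta=\max_u c(u)/\min\{\min_u c(u),\min_{u\ne v}d(u,v)^z\}$. The policy knows a number $n\ge16$ with $n\ge\min\{T,\Delta\}$. Put
$$L=\frac{\ln n}{\ln\ln n},\qquad g=k-h+1,\qquad \sigma=\max\{8,(\ln n)^{1/(3z)}\}.$$
Then $\sigma^{2z}=O(L)$ and $\log_\sigma n=O(L)$.

**Remark 1 (Special cases).** Taking $z=1$ gives the loss of [1]. Taking $z=2$ on normalized embeddings gives cosine dissimilarity, up to scaling. If all distances are at least 1, we obtain exact-match caching. Threshold distances that violate the triangle inequality are not covered.

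## III. Semantic Caching with an Enlarged Cache

A *guide of size $N$* outputs online a set $V_t$ with $|V_t|\le N$ and an *anchor* $v_t\in V_t$. It pays for its loads, plus $d(q_t,v_t)^z$ in each round. A policy with cache size $k$ yields a guide of size $k+1$ and no greater cost: add $q_t$ whenever the policy serves it by an LLM call.

Our first guide keeps a set $S$, a set of pending rounds, and a virtual clock. Let $N_0=\lceil C_0k\ln^2n\rceil$ for a large constant $C_0$.

**Algorithm 1: `Guide-SC`, round $t$**

1. Let $u$ minimize $c(u)+d(q_t,u)^z$. Let $\alpha_t$ be the smaller of this value and $d(q_t,S)^z$. Accordingly, output $S\cup\{u\}$ with anchor $u$, or $S$ with its nearest point as anchor.
2. If $\alpha_t=0$, end the round. Otherwise let $r_t$ be the integer power of $\sigma$ with $\sigma r_t\le\alpha_t^{1/z}<\sigma^2r_t$. Give round $t$ the class $W_t=w(q_t,r_t)$ and make it pending.
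3. Consider the pending rounds $j$ with $r_j=r_t$, $W_j=W_t$ and $d(q_j,q_t)\le2r_t$. If their values $\alpha_j$ sum to at least $W_t$, delete them and add to $S$ the point of class $W_t$ nearest to $q_t$.
4. While $|S|>N_0$, advance the clock. Whenever it reaches a multiple of a class $W$, delete all points of $S$ and all pending rounds of class $W$.

**Theorem 1.** *`Guide-SC` has size $O(k\ln^2n)$ and cost $O(L)\,\mathrm{OPT}_k$.*

*Proof.* Let $A=\sum_t\alpha_t$, and let $\Lambda$ be the final clock value. The classes of the points added to $S$ sum to at most $A$, so the guide costs at most $3A$. A point stays in $S$ for clock time at most its class, so $N_0\Lambda\le A$. Also $\alpha_t\le2W_t+r_t^z\le 2W_t+\alpha_t/8$, so $\alpha_t\le3W_t$.

Rounds with $\ell(q_t,O_t)\ge r_t^z$ contribute at most $\sigma^{2z}\mathrm{OPT}_k$ to $A$. In any other round with $\alpha_t>0$, some $o\in O_t$ lies in $B(q_t,r_t)$, so $W_t\le c(o)$. Assign the round to this residence of $o$.

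Fix a residence, and suppose the clock advances by $\lambda$ during it. Its rounds with $\alpha_t<c(o)/n$ contribute at most $c(o)$ if $n\ge T$, and do not exist if $n\ge\Delta$. Its other rounds have $c(o)/n\le\alpha_t\le 3W_t\le3c(o)$. They therefore use $O(L)$ radii and $O(\ln n)$ classes.

Consider the assigned rounds with a given radius $r$ and class $W$, during one clock period $[iW,(i+1)W)$. Their queries are pairwise within $2r$. Up to and including the first round in which step 3 deletes one of them, their values sum to less than $W+3W$. After that round, $S$ contains a point within $5r<\sigma r$ of any further such query for the rest of the period, so there is none. These rounds thus contribute at most $4W$.

The residence meets at most $\lambda/W+2$ periods of class $W$. Summing over radii and classes, it contributes $O(Lc(o)+\lambda L\ln n)$. Since the values $\lambda$ sum to at most $k\Lambda$,
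$$A\le O(L)\,\mathrm{OPT}_k+O(k\ln^2n)\,A/N_0 .$$
For large $C_0$, the last term is at most $A/2$. ∎

## IV. Deterministic Semantic Caching with Arbitrary Serving Costs

### A. Compression Setup

We are given a guide of size $N$ and cost $G$, and must follow it with $k$ slots. Applying an $O(k)$-competitive policy to the anchors would multiply $G$ by $k$. To avoid this, we use the guide only to limit the set of relevant locations, and charge evictions directly to the optimum.

### B. Algorithm Design of `Compress-SC`

Let $\varepsilon=1/100$. The algorithm keeps its own virtual clock and two kinds of records.

**Tickets.** A ticket $j$ records service cost that has been incurred. It has a ball $(x_j,r_j)$, a class $W_j$ and a mass $\mu_j$. Its *core* is $B(x_j,\varepsilon r_j)$.

**Entries.** An entry $f$ has a ball $(x_f,R_f)$, a class $W_f$ and a stored query $y_f$. Its *term* is $I_f=[s_f,s_f+W_f)$, where $s_f$ is the clock value when it is opened. The cache $\mathcal M$ consists of the stored queries of the present entries and is updated at the end of each call to `Open`.

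**Algorithm 2: `Compress-SC`, round $t$**

1. Delete all pending tickets whose center is not in $V_t$. Set $\phi=1$, the unprocessed share of the query.
2. While $\phi>0$:
   - (a) Set $\alpha=\ell(q_t,\mathcal M)$ and $r=\alpha^{1/z}/4$. If $d(q_t,v_t)\ge\varepsilon r/2$, leave the loop.
   - (b) Create a ticket $i$ with ball $(v_t,r)$, class $W=w(v_t,r)$ and mass $\mu_i=\min\{\phi\alpha,W\}$. Decrease $\phi$ by $\mu_i/\alpha$.
   - (c) Let $J$ consist of $i$ and the pending tickets $j$ of class $W$ with $d(x_j,v_t)\le\varepsilon(r_j+r)$. If $J$ has mass less than $W$, make $i$ pending. Otherwise call `Open`.
3. Serve $q_t$ from the best cache examined in step 2(a).

**Algorithm 3: `Open`**

1. *Spend* (delete) a subset of $J$ that contains $i$ and has mass in $[W,2W]$.
2. Let $R$ be the largest of $r$ and the values $r_j/4$ of the spent tickets. The *witness* is $i$ if $R=r$, and otherwise a spent ticket with $r_j=4R$.
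3. Open an entry $f$ with ball $(v_t,R)$ and class $W$. Let $y_f$ be the point nearest to $v_t$ among those of class at most $W$.
4. *Discard* every pending ticket $j$ for which (A) its core contains $x_f$ and $W_j\le W$, or (B) $(x_f,R_f)\preceq(x_j,r_j)$.
5. *Displace* (remove) every other entry $e$ with $d(x_e,x_f)\le R_e/3$.
6. If $k+1$ entries are present, advance the clock until some term ends. All entries whose terms end *expire* and are removed.

Every iteration of the loop except the last decreases $\phi$ by at least $\min c/(2\max c)$. The running time is therefore polynomial in $|\mathcal Q|$, $T$ and $\max c/\min c$.

### C. Theoretical Result and Its Discussion

**Theorem 2 (Compression).** *For every $h\le k$, `Compress-SC` has cost*
$$O\Big(G+\frac{N+k}{k-h+1}\,\mathrm{OPT}_h\Big).$$

**Theorem 3 (Deterministic ratio).** *For every metric and all serving costs, one deterministic policy has ratio $O\big(\frac{k}{k-h+1}+L\big)$ for all $h\le k$.*

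**Corollary 1 (Unknown costs).** *Suppose $c$ is unknown, and each LLM call on $q$ has an independent observed cost in $[0,1]$ with mean $c(q)$. Let $m=|\mathcal Q|$ and $n\ge T$. After initial calls of total cost $O(m\ln(2m/\delta))$, the guarantee of Theorem 3 holds for the expected remaining cost, with probability at least $1-\delta$ over those calls.*

**Remark 2.** Theorem 3 allows $h=k$, so it needs no extra space. Taking $n\ge\Delta$ makes the ratio independent of the horizon. With equal costs, the policy loads only queries it has already seen and need not know $\mathcal Q$.

### D. Competitive Analysis

Let $\Lambda$ be the final clock value. The lemmas are proved in the Appendix. The first two give the invariants of the algorithm.

**Lemma 1 (Tickets).**

1. *When ticket $j$ is created, $d(x_j,\mathcal M)>3r_j$.*
2. *At any moment, the pending tickets of class at most $W$ whose cores contain a given point $u$ have mass less than $2W$. Over all classes, their mass is less than $2c(u)$.*

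**Lemma 2 (Entries).**

1. *We have $w(x_f,R_f)=W_f$ and $y_f\in B(x_f,R_f)$. The cores of the tickets spent on $f$ lie in $B(x_f,R_f/6)$.*
2. *If $f$ displaces $e$, then $(x_f,R_f)\preceq(x_e,R_e)$ and $W_f\ge W_e$. Coexisting entries satisfy $d(x_e,x_f)>\max\{R_e,R_f\}/3$.*
3. *From the opening of $f$, and while the clock is in $I_f$, the cache has a point in $B(x_f,R_f)$. Any later entry $f'$ opened in this time satisfies $2R_{f'}<d(x_f,x_{f'})+R_f$.*

The clock moves only when $k+1$ disjoint regions are in demand, which forces the optimum to pay.

**Lemma 3 (Clock).** $g\Lambda=O(\mathrm{OPT}_h)$.

The next lemma makes our bounds additive. It says that a set of points branches only linearly often over all scales together, in any dimension.

**Lemma 4 (Branching).** *Fix a constant $C\ge2$ and a finite set $Z$. Consider a family of triples $(a,b,\rho)$, where $a,b\in Z$, the scale $\rho$ is an integer power of two, and $\rho/C\le d(a,b)\le C\rho$. Suppose that for each triple, at most $C$ triples of the same scale have their first point within $\rho/C$ of $a$. Then the family has $O(|Z|)$ members.*

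**Lemma 5 (Loads).** $\sum_fW_f=O(G+(N+k)\Lambda)$.

**Lemma 6 (Discards).** *The tickets discarded under (B) but not (A) have total mass $O(G+N\Lambda)$.*

*Proof of Theorem 2.* Loads cost at most $2\sum_fW_f$. The service cost of a round is at most the average of the values $\alpha$, weighted by their shares of $\phi$. This average is at most the mass created in the round plus $(8/\varepsilon)^zd(q_t,v_t)^z$. The latter terms sum to $O(G)$.

It remains to bound the total mass. Spent tickets have mass at most $2\sum_fW_f$. By Lemma 1, so do the tickets discarded under (A). Tickets deleted in step 1 or pending at the end have mass at most $2c(v)$ per guide residence of their center $v$, hence at most $2G$. Lemma 6 covers the remaining tickets. Lemmas 5 and 3 now give the bound. ∎

*Proof of Theorem 3.* Start with `Guide-SC` and apply `Compress-SC` three times, with cache sizes $2k\lceil L\rceil^2$, $2k\lceil L\rceil$ and $2k$. Each output is the guide for the next application. Since $\ln^2n=O(L^3)$, each guide is $O(L)$ times as large as the cache that follows it.

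Theorem 2 with offline size $k$ shows that the result is a guide of size $2k+1$ and cost $O(L)\mathrm{OPT}_k\le O(L)\mathrm{OPT}_h$. A fourth application, with cache size $k$ and offline size $h$, completes the proof. ∎

## V. Randomized Semantic Caching with Equal Serving Costs

### A. Setup

In this section $c\equiv1$. A family of balls is *spread* if any two members, with radii $r\ge r'$, have centers more than $3r+6r'$ apart. A new ball $(x,r)$ is *admissible* if $d(x,x')+r'>60r$ for every member $(x',r')$. It *conflicts* with a member if $d(x,x')\le3r'+6r$.

**Lemma 7.** *An admissible ball $(x,r)$ conflicts with at most one member $(x',r')$ of a spread family. In that case $r<r'/13$ and $(x,4r)\preceq(x',4r')$. Replacing that member by $(x,r)$, or adding $(x,r)$ if there is no conflict, keeps the family spread.*

We call this operation *insertion*. Shrinking a radius also keeps a family spread. A *track* is a member followed through its replacements and shrinkings. By Lemma 7,
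$$\text{once a track has ball }(x,r),\text{ all its later balls are }\preceq(x,4r).\tag{1}$$

### B. Algorithm Design of `Random-SC`

The algorithm keeps two spread families, both initially empty.

**Directory.** The tracks of the first family are called *slots*. They hold prompts only, so there may be more than $k$ of them. Slot $p$ has ball $(x_p,r_p)$, and $r_p^0$ is its radius at its latest insertion. Each slot receives an independent uniform priority when it is created.

**Marks.** The balls $(x_f,R_f)$ of the second family are called *marks*. There are at most $k$, and each has a slot as its *label*.

**Cache.** After every step, the cache holds the responses for the current centers of all labels. Its remaining space goes to the unlabeled slots of highest priority.

**Algorithm 4: `Random-SC`, round $t$** (with $K=16000$)

1. Serve $q_t$ using the current cache. Draw $U_t$ uniformly from $[0,1]$ and set $r_t=\max\{U_t,1/(2n)\}^{1/z}/K$.
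2. If some slot $p$ has $d(q_t,x_p)\le60r_t$, choose one and set $r_p\leftarrow\min\{r_p,61r_t\}$. Otherwise $(q_t,r_t)$ is admissible, and we do the following.
   - (a) If it conflicts with a slot $p'$ and $r_t\ge r^0_{p'}/\sigma$, toss a coin with heads probability $\sigma^{-z}$. On heads, *audit* $p'$ by setting $r_{p'}\leftarrow r^0_{p'}/\sigma$.
   - (b) Insert $(q_t,r_t)$ into the directory, and let $p$ be its slot.
3. Set $R=250r_t$. If no label has its current center within $60R$ of $x_p$, insert the mark $(x_p,R)$ with label $p$.
4. If step 3 would produce $k+1$ marks, end the *phase* instead. For each existing mark $f$, keep one uniformly random slot among those centered in $B(x_f,2R_f)$. Drop all other slots and erase all marks.

An audit shrinks a radius from more than $13r_t$ to at most $r_t$. It removes the conflict, so step 2(b) then creates a new slot. Each inserted ball faces at most one coin, since after an audit any conflicting radius is below $r^0_{p'}/\sigma$.

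After step 2, we have $d(q_t,x_p)\le60r_t$ and $r_p\le61r_t$. The proposed mark therefore contains $B(q_t,r_t)$ and, by (1), all future centers of $p$. Since every mark contains the center of its label, the mark in step 3 is admissible, and step 4 keeps exactly $k$ slots.

### C. Theoretical Result and Its Discussion

**Theorem 4 (Randomized ratio).** *For equal serving costs, every metric and all $h\le k$, `Random-SC` has ratio $O\big(\ln\frac{k}{k-h+1}+L\big)$.*

**Remark 3.** The policy runs in polynomial time and loads only past queries. The audit is what produces $L$ in place of $\ln n$. A slot could otherwise be replaced $\ln n$ times, shrinking by a constant factor each time. Audits turn a $\sigma^{-z}$ fraction of such slow replacements into new slots, and the number of new slots can be charged to the optimum.

### D. Competitive Analysis

Let $\Gamma$ be the number of slots ever created. For a phase, let $Y$ be its number of directory replacements. Let its *excess* $X$ be the number of slots beyond $k$ at its end, before any are dropped, with $X=0$ if there are at most $k$. A *marking* is an insertion of a mark.

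**Lemma 8 (Slots and phases).** *Both $\mathbb E[\Gamma]$ and $g\,\mathbb E[\text{number of completed phases}]$ are $O(\mathrm{OPT}_h)$.*

**Lemma 9 (Markings).** *In any phase and for any integer $u\ge0$, the number of markings made while at least $k-u$ marks are present is $O(u+X+Y)$.*

*Proof of Theorem 4.* **Replacements.** Insertion radii decrease along a slot and lie within a factor $2n$ of each other. A replacement with no coin toss divides $r_p^0$ by more than $\sigma$, so each slot has $O(L)$ of these. Every head creates a slot, so the expected number of tosses is at most $\sigma^z\mathbb E[\Gamma]$. By Lemma 8, $\mathbb E[\sum Y]=O(L)\mathrm{OPT}_h$.

**Loads.** A creation or replacement causes at most one load, and the end of a phase causes at most $X$. Also $\sum X\le\Gamma$.

For markings, condition on everything except the priorities, which do not affect slots or marks. The uncached slots are then a uniformly random subset of the unlabeled ones. A marking causes at most one load. It does so only if the new label was uncached before, or a released label is uncached afterwards. With $k-u$ marks present, this has probability at most $2X/(X+u)$, and it cannot happen if $X=0$.

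Apply Lemma 9 to $u\le X$ and to each range $2^{i-1}X<u\le2^iX$. The expected number of these loads in a phase is
$$O\big(Y+X\ln(2+k/X)\big)\le O\big(Y+(X+g)\ln(2+k/g)\big).$$
If the final, incomplete phase has $X\ge1$, then $g\le\Gamma$. Summing over phases with $X\ge1$ and using Lemma 8, the expected number of loads is $O(L+\ln(k/g))\mathrm{OPT}_h$.

**Service.** Let $\alpha$ be the service cost of round $t$, which is determined before $U_t$ is drawn. Rounds with $\alpha<1/n$ cost nothing if $n\ge\Delta$, and at most $1\le\mathrm{OPT}_h$ in total if $n\ge T$.

If $\alpha\ge1/n$, then with probability $\alpha$ the cache at the start of the round has no point within $Kr_t$ of $q_t$. Unless the phase ends, step 3 leaves a label within $15060r_t<Kr_t$ of $q_t$. So a load or a phase end occurs with probability at least $\alpha$. Both have been bounded above. ∎

## VI. Lower Bounds

All instances in this section have $\mathcal Q\subset\mathbb R$, $c\equiv1$ and $T,\Delta\le n$. The first theorem adapts the constructions of [4]–[6] and [13] to our model.

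**Theorem 5.** *For $n\ge k^3$, every deterministic policy has ratio $\Omega(k/g+L)$, and every randomized policy has ratio $\Omega(\ln(k/g)+L)$.*

*Proof.* It suffices to prove each term separately, and only when it exceeds a constant.

**The term $L$.** Take the largest integer $H\ge4$ with $2H^{Hz+1}\le n$, so that $H=\Omega(L)$. Draw uniform signs $b_i$ and put $x_j=\sum_{i\le j}b_iH^{-i}$. Let $\mathcal Q$ contain all possible such points. Stage $j=1,\dots,H$ requests $x_j$ exactly $\lceil H^{jz}\rceil$ times. Caching $x_H$ alone costs at most $1+2H(2/H)^z\le5$.

Call stage $j$ covered if, by its end, the policy has loaded a point at distance less than $H^{-j}/2$ from $x_j$. An uncovered stage costs at least $2^{-z}$. The possible values of $x_j$ are at least $H^{-j}$ apart, so a load in stage $i$ covers stage $j\ge i$ with probability at most $2^{i-j}$. Each load thus covers at most two stages in expectation, and the expected cost is at least $2^{-z}H$.

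**The paging terms.** Assume $g\le k/4$, and take $T=k^3$ and $\mathcal Q=\{1,\dots,m\}$. Against a deterministic policy, let $m=k+1$ and always request an uncached point. The policy pays at least $T$. The optimum changes at most $g$ points per $h$ requests and pays $O(gT/k)$.

Against a randomized policy, let $m=k+g$ and request uniformly random points. The policy pays at least $gT/m$ in expectation. Cut the stream into minimal blocks containing $h$ distinct points. A block has expected length $\mu=m\sum_{j=2g}^m1/j=\Theta(m\ln(k/g))$. By Wald's identity, the expected number of blocks begun is at most $T/\mu+1$. After its first $h$ loads, the optimum pays less than $2g$ per block, hence $O(gT/\mu)$ in expectation. ∎

**Theorem 6.** *Let $h=k$ and $n\ge(2k)^{z+2}$. A deterministic policy that only ever loads the current query has ratio $\Omega\big(k\ln n/\ln(k\ln n)\big)$ against the unrestricted optimum.*

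*Proof.* Let $s=2kH$, where $H$ is the largest integer with $s^{Hz+2}\le n$. Then $H=\Omega(\ln n/\ln(k\ln n))$. Place $k+1$ copies of $\{0,s^{-1},\dots,s^{-H}\}$ on the line, with origins 3 apart.

The adversary makes $k^2$ visits, each to a copy containing no cached point. Stage $j=1,\dots,H$ of a visit requests the point $s^{-j}$ exactly $\lceil s^{(j-1)z}\rceil$ times. In each stage, the policy either loads or stays at distance at least $s^{-(j-1)}/2$. It therefore pays at least $2^{-z}k^2H$ in total.

The optimum holds the origins of $k$ copies and changes at most one per $k$ visits. It pays at most $2/s$ per stage for service, and so at most $3k$ in total. ∎

For $k=\Theta(L)$, this lower bound is $\Omega(L^2)$, while Theorem 3 achieves $O(L)$ by regenerating responses to past prompts.

## VII. Conclusion and Future Directions

In the worst case, the ratio of semantic caching is that of exact-match caching plus that of online facility location. We proved this for deterministic policies with arbitrary serving costs and for randomized policies with equal costs. For randomized policies with arbitrary costs, Theorems 3 and 5 match when $k/g=O(L)$, and the remaining range is open. We have not optimized constants or evaluated the policies empirically.

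## VIII. Appendix

*Proof of Lemma 1.* At creation, $d(q_t,\mathcal M)\ge4r$ and $d(q_t,v_t)<\varepsilon r/2$, which gives part 1.

For part 2, fix a class $W'$ and take the latest pending ticket of that class whose core contains $u$. All the others were in its set $J$, which had mass less than $W'$. Now sum over classes. A ticket whose core contains $u$ has class at most $c(u)$. ∎

*Proof of Lemma 2.* Outside `Open`, no present entry has a ball that is $\preceq$ the ball of a pending ticket. This holds at the ticket's creation by Lemma 1, and rule (B) maintains it.

Consider the opening of $f$. We claim that $w(x_f,R_f)=W_f$, and that every entry $e$ present just before satisfies
$$d(x_e,x_f)+R_e>2R_f.\tag{2}$$
If $R_f=r$, these follow from the definition of $W$ and from Lemma 1. Otherwise the witness $j$ has $d(x_j,x_f)\le2\varepsilon r_j$, so $(x_f,2R_f)\preceq(x_j,r_j)$. Then (2) follows from the first paragraph. Moreover, $B(x_f,R_f)$ lies between two balls whose smallest class is $W_f$.

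In both cases $y_f\in B(x_f,r)$. The core of a spent ticket $j$ lies within distance $\varepsilon(r+2r_j)\le9\varepsilon R_f$ of $x_f$. This proves part 1.

If $d(x_e,x_f)\le R_e/3$, then (2) gives $R_f<2R_e/3$. So the balls are nested, and $W_f\ge W_e$. Otherwise (2) gives $4d(x_e,x_f)>2R_f$. This proves part 2.

A displacing entry thus has a nested ball and a term that ends no earlier. Following displacements, some present entry has a ball $\preceq(x_f,R_f)$ throughout $I_f$. Part 3 follows from part 1 and (2). ∎

*Proof of Lemma 3.* Call a ticket created in round $t$ *supported* if its core contains a point of $O_t$ that the optimum does not evict while the ticket is pending.

If the core contains no point of $O_t$, then $d(q_t,O_t)>\varepsilon r/2$. Since $c(q_t)\ge\alpha$, this gives $\ell(q_t,O_t)\ge(\varepsilon/8)^z\alpha$. The shares $\mu_i/\alpha$ in a round sum to at most 1, so these tickets have total mass $O(\mathrm{OPT}_h)$. By Lemma 1, an eviction of $o$ accounts for unsupported mass at most $2c(o)$. The total unsupported mass is therefore $O(\mathrm{OPT}_h)$.

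Entries whose spent tickets are all unsupported thus have total term length $O(\mathrm{OPT}_h)$. When any other entry $f$ is opened, the optimal cache has a point $o_f\in B(x_f,R_f/6)$, and $W_f\le c(o_f)$. These balls are disjoint for coexisting entries.

At any moment, then, at most $h$ present entries have a point $o_f$ that has not yet been evicted. An eviction of $o$ affects at most one present entry, which remains for clock time at most $c(o)$. The clock moves only with $k+1$ entries present, so $(k+1)\Lambda\le h\Lambda+O(\mathrm{OPT}_h)$. ∎

*Proof of Lemma 4.* Let $P(r)$ be the largest size of a subset of $Z$ with pairwise distances at least $r$. Among the triples of scale $\rho$, greedily select at least a $1/C$ fraction whose first points are pairwise more than $\rho/C$ apart. Let $m_\rho$ be their number, and let $S$ attain $P(8C\rho)$.

Call a selected triple *near* if $d(a,y)<\rho/(2C)$ for some $y\in S$. Distinct near triples have distinct $y$, and $\rho/(2C)\le d(b,y)\le2C\rho$. We can therefore add to $S$ either the second points of all near triples, or the first points of all other selected triples, and keep pairwise distances at least $\rho/(2C)$. Hence
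$$m_\rho\le2\big(P(\rho/(2C))-P(8C\rho)\big).$$
The sum over powers of two telescopes to at most $2\lceil\log_2(16C^2)\rceil|Z|$. ∎

For the next two proofs, let $Z(s)$ be the set of points $u$ that belong to the guide at some moment when the clock is within $c(u)$ of $s$. Summing over guide residences gives
$$\int|Z(s)|\,ds\le N\Lambda+2G.\tag{3}$$

*Proof of Lemma 5.* Expired entries contribute at most $(k+1)\Lambda$. Entries present at the end have distinct centers, each once loaded by the guide, so they contribute at most $G$.

Suppose $e$ is displaced by $f$, whose witness is $j$. Then $r_j\ge R_f$ and $d(x_j,x_f)\le5\varepsilon R_f$. Let $b$ be whichever of $x_f,x_j$ is farther from $x_e$, and put $D=d(x_e,b)$. We have $D\le R_e/3+5\varepsilon R_f\le R_e/2$.

*Case 1: $D\le\varepsilon R_f$.* We claim that $W_f\ge2W_e$. Otherwise $W_j=W_f=W_e$. The core of $j$ contains $x_e$, so by rule (A), $j$ was created after $e$ was opened, while $y_e$ was cached. The ball of $j$ contains a point of class $W_e$, so the choice of $y_e$ gives $d(x_e,y_e)\le(1+\varepsilon)r_j$. Then $d(x_j,y_e)<3r_j$, contradicting Lemma 1.

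By the separation in Lemma 2, each $f$ displaces at most one entry in this case. These entries therefore contribute at most $\frac12\sum_fW_f$.

*Case 2: $D>\varepsilon R_f$.* Associate with $e$ the triple $(x_e,b,\rho)$, where $\rho\le D<2\rho$. Both points lie in the ball of $e$, so they cost at least $W_e$. Both belong to the guide at some clock value in $I_e$. Hence both lie in $Z(s)$ for all $s\in I_e$.

Fix $s$ and $\rho$. Let $e_1,e_2,\dots$, in order of opening, be such entries of scale $\rho$ whose terms contain $s$ and whose centers are pairwise within $\rho/3$. Their radii are at least $2\rho$. By part 3 of Lemma 2,
$$2R_{e_{i+1}}<R_{e_i}+\rho/3\le\tfrac76R_{e_i}.$$

Let $f$ displace $e_1$, so that $R_f<200\rho$. The entry $e_2$ would displace $e_1$ if $e_1$ were still present. So either $e_2=f$, or $e_2$ is opened after $f$ with the clock in $I_f$. In the latter case, $2R_{e_2}<R_f+2\rho+\rho/3$. Either way $R_{e_2}<200\rho$, so the list has bounded length.

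By Lemma 4, the number of Case 2 entries whose terms contain $s$ is $O(|Z(s)|)$. By (3), they contribute $O(N\Lambda+G)$. Adding all contributions and moving the Case 1 term to the left proves the lemma. ∎

*Proof of Lemma 6.* Let such a ticket $j$ be discarded at the opening of $f$. Its ball contains $y_f$, so $W_j\le W_f$. Since (A) fails, $\varepsilon r_j<d(x_j,x_f)\le r_j$.

Give $j$ the triple $(x_j,x_f,\rho)$ with $\rho\le r_j<2\rho$, and the interval $I_j=[s_f,s_f+W_j)\subseteq I_f$. Both points cost at least $W_j$ and are in the guide at clock value $s_f$. So they lie in $Z(s)$ for all $s\in I_j$.

Call two such tickets *neighbors* if they have the same scale $\rho$, their centers are within $\varepsilon\rho$, and their intervals intersect. Scan the tickets by nonincreasing class, making each a *leader* unless it is a neighbor of an earlier leader. By Lemma 4 and (3), the classes of the leaders sum to $O(N\Lambda+G)$. It suffices to show that the neighbors of a leader $j$ with class at most $W_j$, including $j$, have mass at most $4W_j$.

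Let $j',j''$ be two of them, where $j''$ is discarded no earlier than $j'$ and at a clock value in $I_{j'}$. Then $j''$ was already pending when $j'$ was discarded. Otherwise, by Lemma 2, the cache had a point in the ball of $j'$ when $j''$ was created. That point is within $r_{j'}+2\varepsilon\rho<3r_{j''}$ of $x_{j''}$, contradicting Lemma 1.

Taking $j'=j$ shows that the neighbors discarded no earlier than $j$ were pending simultaneously. The intervals of the other neighbors all contain the left endpoint of $I_j$. Taking $j'$ to be the first of them to be discarded shows that they too were pending simultaneously. All these cores contain $x_j$, so by Lemma 1 each of the two sets has mass less than $2W_j$. ∎

*Proof of Corollary 1.* We use the stopping rule of [17]. Call the LLM on each $q$ until its observed costs total at least $B=6\ln(2m/\delta)$. This costs at most $m(B+1)$ overall. Estimate $c(q)$ by $B$ divided by the number of calls.

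By Chernoff bounds, that number lies in $[B/(2c(q)),3B/c(q)]$ except with probability $2e^{-B/6}=\delta/m$. When this holds for all $q$, the estimates change the cost of any solution by a factor of at most 3. Run Theorem 3 with the estimates. ∎

*Proof of Lemma 7.* Admissibility and conflict give $60r<4r'+6r$, so $r<r'/13$. Hence $d(x,x')+4r\le3r'+10r\le4r'$. Two conflicting members with radii $r'\ge r''$ would have centers within $3r'+3r''+12r<3r'+6r''$, which is impossible.

For a nonconflicting member with $r'\ge r$, the required separation is exactly the absence of conflict. If $r'<r$, admissibility gives $d(x,x')>59r$. ∎

*Proof of Lemma 8.* Call round $t$ a *miss* if $d(q_t,O_t)>r_t$, and *loose* if $d(q_t,O_t)>r_t/\sigma$. These events have probability at most $K^z\ell(q_t,O_t)$ and $(K\sigma)^z\ell(q_t,O_t)$, respectively. Evictions below are those of the optimum.

A slot is *live* if its ball contains a point of the current optimal cache, and *dead* otherwise. A *death* occurs when a slot is created dead or becomes dead.

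**Deaths.** Slot balls are disjoint, so an eviction causes at most one death. Apart from audits, step 2 causes at most one death in a miss and none in any other round.

Consider an audit of a ball inserted in round $j$. If $j$ was not loose, some $o\in O_j$ lay within $r_j/\sigma$ of its center. The audit then causes a death only if $o$ has since been evicted while inside this ball. Each eviction accounts for at most one such audit. A ball inserted in a loose round is audited with probability at most $\sigma^{-z}$, which cancels the factor $\sigma^z$ above. The expected number of deaths is therefore $O(\mathrm{OPT}_h)$.

**Phases.** Consider the end of a phase that had $E$ misses and evictions in total. The $k$ marks and the rejected mark are disjoint, and each contains $B(q_t,r_t)$ for its own round $t$ of the phase. At most $E$ of them contain no current optimal point. Hence $E\ge k+1-h=g$, which proves the second claim.

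**Dropped slots.** Choose an optimal point $o_f$ in each mark $f$ that contains one. At least $k-E$ points are chosen. Call a slot *special* if its ball contains a chosen point. At most $E$ live slots are not special.

Let the *group* of $f$ be the set of slots centered in $B(x_f,2R_f)$. Groups are disjoint. We claim that a slot $p$ whose ball contains $o_f$ belongs to the group of $f$. This is clear if $p$ is the label of $f$. Otherwise its separation from that label gives $3r_p<r_p+2R_f$, so $d(x_p,x_f)\le r_p+R_f<2R_f$.

Thus every special slot is in a group, and each group has at most one. A group of size $s\ge2$ loses $s-1$ slots, of which at most $(s-1)/s\le(s-1)/2$ are special in expectation. Since $X$ slots are dropped in all, the conditional expected number of dead slots dropped is at least $X/2-E$.

Summing over completed phases and using the bound on deaths gives $\mathbb E[\sum X]=O(\mathrm{OPT}_h)$. Finally, $\Gamma$ is this sum plus the final number of slots. At the end, at most $\mathrm{OPT}_h$ slots are live, and each dead slot has had a death. ∎

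*Proof of Lemma 9.* Let $t_0$ be the first moment of the phase with at least $k-u$ marks. After $t_0$, at most $u$ markings start new tracks. The others are *swaps*, which replace a mark and its label.

**Few slots take part in swaps.** We first show that two mark tracks present at $t_0$ never use the same label from $t_0$ on. Suppose a slot labels a mark $f$ of one track and later labels a mark $e$ of the other. Then $x_e\in B(x_f,R_f)$.

Let $e_0$ be the mark of the second track at the earlier moment, and let $e_1$ be its successor. By (1), $d(x_{e_1},x_f)\le4R_{e_1}+R_f$. Admissibility of $e_1$, together with (1) for the first track, gives
$$60R_{e_1}<d(x_{e_1},x_f)+4R_f\le4R_{e_1}+5R_f .$$
So $R_{e_1}<R_f/10$, and
$$d(x_{e_0},x_f)\le3R_{e_0}+10R_{e_1}+R_f<3R_{e_0}+2R_f.$$
This is impossible, because $e_0$ and $f$ coexisted in a spread family.

Let $F$ be the set of slots that are unlabeled at $t_0$ or created later in the phase. Then $|F|\le u+X$. The first swaps of the tracks present at $t_0$ take distinct labels from $F$. Hence at most $2|F|$ slots take part in swaps after $t_0$. The set $Z$ of their centers during the phase has size at most $2(u+X)+Y$.

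**Counting swaps.** For a swap replacing $f$ by $f'$, let $a$ be the current center of the old label, and let $b=x_{f'}$. Then
$$60R_{f'}<d(a,b)\le4R_f+6R_{f'}\le4.5R_f .$$
Associate with the swap the triple $(a,b,\rho)$, where $\rho\le d(a,b)<2\rho$.

Suppose a later swap of the same scale replaces a mark $e$ and has first point $a'$ with $d(a,a')\le\rho/10$. Then $R_e\ge\rho/4.5$ and $a'\in B(x_e,R_e)$. There are three cases, and each is impossible.

- If $e$ was present just before the first swap, spreadness gives $d(a,a')>2R_e>\rho/10$.
- If $e=f'$, then $R_e<\rho/30$.
- If $e$ was inserted after $f'$, admissibility and (1) give $60R_e<d(x_e,b)+4R_{f'}<R_e+3\rho$.

Lemma 4 therefore bounds the number of swaps by $O(|Z|)$. ∎
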